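# Minimal Fidelity Designs for Pure-State Entanglement across a Balanced Cut

Claude

*Autonomous unpublished manuscript*

**Abstract.** A few fidelity probes capture the Schmidt spectrum of a pure state to first order around a known centre. We ask how many are needed for the error to vanish as the copy budget grows. When the state ranges over a small open ball of pure states on $\mathbb C^n\otimes\mathbb C^n$, $n\ge2$, the minimum number of fixed probes is exactly $2n^2-n-1$, at every centre. Full local tomography takes $2n^2-2$. The count is still $2n^2-n-1$ if only the entanglement entropy, one Schmidt coefficient, or the G-concurrence is requested. The lower bound follows from a general theorem: identifying the modulus of a homogeneous polynomial of degree $g$ on $\mathbb C^D$ with nonzero Hessian determinant requires at least $2D-g-1$ fixed probes on any open set of pure states. Feedback lowers the count. Near a centre with distinct positive Schmidt coefficients, $2n^2-2n$ adaptively chosen product probes suffice for the spectrum, and $n^2$ suffice for the G-concurrence.

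## 1. Introduction

An experiment that reports only the entanglement of a state might be expected to need far fewer settings than one that reconstructs the state. Hay and Sharon [1] develop this idea for projective-fidelity access, where each setting tests the unknown state against one prepared probe. They linearize the task at a known centre and place probes along its most sensitive directions. In their six-qubit Hamiltonian families, the resulting Schmidt-spectrum design uses one or two settings.

A design based on linearization can leave a bias that further shots do not remove. We ask how many probes remove it, when the centre is known and the state may be any nearby pure state. Probes may be arbitrary entangled vectors, and the neighbourhood may be arbitrarily small.

For two $n$-dimensional subsystems the answer is $2n^2-n-1$, only $n-1$ fewer than for full local tomography. Across a $3|3$ qubit cut, seven probes capture the spectrum to first order, 119 determine it, and 126 determine the state.

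The proof replaces the curved level sets of the fidelities by real linear subspaces on which every probe amplitude has constant phase. With $K$ independent probes these subspaces have dimension $2n^2-K$. If the probes identify the spectrum, the determinant of the coefficient matrix splits into $n$ linear factors on a generic such subspace. By varying one phase at a time, we show that these factors separate its points. This bounds its dimension by $n+1$.

The closest earlier result is due to Sancho and Huelga [2]. They proved that no single orthonormal basis determines the concurrence of all two-qubit pure states. For two qubits, our theorem excludes any four probes, orthogonal or not, on any open set. One of their protocols recovers the columns of the coefficient matrix up to phases, and our matching design extends that idea. For mixed states, full tomography is necessary for universal entanglement detection [3] and for other membership problems [4]. Those results do not carry over to pure states, where the reduced state already determines the entanglement. Minimal measurement counts for recovering an entire pure state are studied in [5, 6, 7]. The passage from fixed moduli to fixed phases is the classical duality between planar rigidity and parallel redrawing, extended to arbitrary vector configurations in [8]. Our adaptive design is built on Golub–Kahan bidiagonalization [9].

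The main contributions, all for models containing an open set of pure states, are:

1. We prove the bound $2D-g-1$ for moduli of homogeneous polynomials with nonzero Hessian determinant (Theorem 3.4).
2. We find the exact fixed-probe count for the Schmidt spectrum and several entanglement measures across a balanced cut (Theorem 4.3).
3. We show that arbitrary observables need exactly $n^2-1$ expectation values for the spectrum, and we bound the error left by small probe libraries (Propositions 4.5 and 4.6).
4. We show that feedback beats every fixed design in the number of settings near a nondegenerate centre. For the G-concurrence, our design saves a factor tending to two (Theorem 5.1).

## 2. Identifiability and Phase Subspaces

This section turns identification into a condition on differentials and then restates that condition on a family of linear subspaces.

### 2.1. Probes and tasks

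Let $\mathcal H=\mathbb C^D$, with inner product conjugate-linear in its first argument. For unit vectors $\phi_1,\dots,\phi_K$, called probes, put
$$
a_j(z)=\langle\phi_j,z\rangle,\qquad F_j(z)=|a_j(z)|^2,\qquad F_0(z)=\|z\|^2 .
$$
A shot at probe $j$ on the state $\psi$ succeeds with probability $F_j(\psi)$. The total number of shots is $B$.

**Definition 2.1 (Identification).** The probes *identify* a task $A$ on a nonempty open set $U\subset\mathbb P(\mathcal H)$ if any two states in $U$ with the same $K$ fidelities have the same value of $A$.

Identification is necessary for consistent estimation. If it fails for $\psi,\psi'$, these states produce identically distributed data, however the shots are divided among the probes. Every estimator then has mean squared error at least $\|A(\psi)-A(\psi')\|^2/4$ at one of them, for every $B$.

**Proposition 2.2 (Differential condition).** *Suppose the probes identify a smooth task $A$ on $U$. Let $h(z)$ be a smooth real function of $A(z/\|z\|)$ and $F_0(z)$. Then*
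$$
dh\in\operatorname{span}_{\mathbb R}\{dF_0,dF_1,\dots,dF_K\} \tag{2.1}
$$
*at every point of some nonempty open set $\Omega\subset\mathcal H$. The same holds if $F_1,\dots,F_K$ are expectation values of arbitrary Hermitian operators.*

*Proof.* On the cone over $U$, the function $h$ is constant on the level sets of $(F_0,\dots,F_K)$. Apply the constant rank theorem where this map has maximal rank. ∎

### 2.2. From equal fidelities to equal phases

Until the end of Section 3, $f$ is a homogeneous polynomial of degree $g\ge2$ in the complex coordinates of $\mathcal H$. We assume that its Hessian determinant is not identically zero and that (2.1) holds for $h=|f|^2$.

Shrink $\Omega$ and discard redundant probes so that $dF_1,\dots,dF_K$ are independent on $\Omega$. Discarding probes is harmless for a lower bound on $K$. Arrange also that $f$, its Hessian determinant, and all $a_j$ have no zeros in $\Omega$.

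Fix $z_0\in\Omega$, and multiply the probes by phases so that $a_j(z_0)>0$. Write $a_j=\ell_j+im_j$, where $\ell_j,m_j$ are real linear forms. Since
$$
dF_j(z_0)[iv]=-2a_j(z_0)m_j(v),
$$
the forms $m_j$ are independent. For small $s\in\mathbb R^K$, define the *phase subspace*
$$
P_s=\{v\in\mathcal H:\ m_j(v)=s_j\ell_j(v)\text{ for all }j\},
\qquad \dim_{\mathbb R}P_s=\delta:=2D-K .
$$
Each $P_s$ meets $\Omega$, and on it $a_j=(1+is_j)\ell_j$. Our goal is $\delta\le g+1$, so we assume $\delta\ge2$.

We may move the base point to any point of $P_s\cap\Omega$. This reparameterizes the family and multiplies the restriction of each $\ell_j$ to each phase subspace by a nonzero scalar. We call this *recentring*. It lets us pass to any nonempty open set of small parameters.

Put $\omega(z,v)=\operatorname{Im}\langle z,v\rangle$, and let $\eta$ be the one-form $\eta_z(v)=\omega(z,v)$.

**Proposition 2.3 (Phase condition).** *As one-forms on $P_s\cap\Omega$, $d\arg f$ is at each point a multiple of $\eta$.*

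*Proof.* For $z\in P_s\cap\Omega$ and $v\in P_s$, the number $\overline{a_j(z)}a_j(v)$ is real. Hence $dF_j(z)[iv]=0$ for $j\ge1$. Moreover,
$$
dF_0(z)[iv]=-2\eta_z(v),\qquad d\log|f|(z)[iv]=-d\arg f(z)[v].
$$
Evaluate (2.1) on $iv$. ∎

The form $\eta$ records the information supplied by normalization of the state. Most of the work below is needed to show that this information is worth at most one probe in the bound.

## 3. Lower Bound for Polynomial Tasks

We first factor $f$ on a phase subspace. We then study how the factors move with the phases, which brings in the Hessian.

### 3.1. Factorization on a phase subspace

A linear factor of $f|_{P_s}$ means a complex-valued real-linear form on $P_s$. The radical of $\omega|_{P_s}$ is
$$
Z_s=\{v\in P_s:\omega(v,u)=0\text{ for all }u\in P_s\}.
$$

**Proposition 3.1 (Linear factorization).** *After recentring, there are integers $\nu_j\ge0$ such that*
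$$
f|_{P_s}=q_s\prod_{j=1}^K\ell_j^{\nu_j} \tag{3.1}
$$
*for all small $s$, and one of the following holds for all small $s$:*

*(a) $q_s$ is a nonzero constant.*

*(b) $Z_s$ has codimension two in $P_s$, and $q_s$ is a nonempty product of linear factors, each with kernel exactly $Z_s$.*

*Whether $\ell_j$ and $\ell_k$ are proportional on $P_s$ does not depend on $s$. The $g$ linear factors of $f|_{P_s}$ can be chosen smoothly in $s$.*

*Proof.* We begin with the common factors of $f$ and $\bar f$ on $P_s$. Pass to $\mathcal H\otimes_{\mathbb R}\mathbb C\cong\mathbb C^{2D}$, where $z$ and $\bar z$ are independent variables. The variety $Y=\{f=\bar f=0\}$ has dimension $2D-2$. Consider the morphism
$$
(m_j/\ell_j)_{j\le K}:\ Y\setminus\{\ell_1\cdots\ell_K=0\}\longrightarrow\mathbb C^K .
$$
By the fibre dimension theorem, outside a proper algebraic subset of $\mathbb C^K$ its fibres are empty or have dimension at most $\delta-2$. The real points of that subset are nowhere dense, so we recentre to avoid them.

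A common irreducible factor of $f|_{P_s}$ and $\bar f|_{P_s}$ that is proportional to no $\ell_j$ would give a fibre of dimension at least $\delta-1$. Removing all factors $\ell_j$ therefore gives (3.1), with $q_s$ and $\bar q_s$ coprime. For now the exponents may depend on $s$.

Suppose $q_s$ is not constant. Then $f/\bar f=q_s/\bar q_s$ is not constant, so $d\arg f\ne0$ on an open subset of $P_s\cap\Omega$. There, Proposition 2.3 makes $\eta$ a smooth nonzero multiple of a closed form. Since $d\eta=2\omega$,
$$
0=\eta\wedge d\eta=\iota_z(\omega\wedge\omega)
$$
for an open set of $z\in P_s$, where $\iota_z$ denotes contraction. Thus $\omega\wedge\omega=0$ and $\omega\neq0$ on $P_s$. This means that $\omega|_{P_s}$ has rank two.

For $v\in Z_s$ we have $\eta(v)=0$, so $\partial_v(q_s/\bar q_s)=0$. Coprimality forces $q_s$ to divide $\partial_vq_s$, and hence $\partial_vq_s=0$. Thus $q_s$ is a binary form on $P_s/Z_s$ and splits into linear factors. None is a multiple of a real form, again by coprimality. Each therefore has kernel exactly $Z_s$.

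Finally, there are finitely many choices of exponents and proportionality relations, each valid on a semialgebraic set of parameters. One of these sets has interior. A semialgebraic surjection has a semialgebraic section, and a semialgebraic map on an open set is smooth on a dense open subset [10]. Apply these facts to the set of ordered linear factorizations, and recentre once more. ∎

### 3.2. Varying the phases

Fix an index $j$. Let $J$ be the set of $k$ for which $\ell_k$ is proportional to $\ell_j$ on the phase subspaces. Define the complex subspace and quotient map
$$
E=\bigcap_{k\in J}\ker a_k,\qquad \pi:\mathcal H\to\mathcal H/E .
$$
Then $P_s\cap E=P_s\cap\ker\ell_j$ is a hyperplane of $P_s$, and it depends only on $(s_k)_{k\notin J}$. Choose $v_0\in P_0\cap E$ with $\ell_k(v_0)\ne0$ for all $k\notin J$.

The next lemma is a form of the standard count for rigid components in the plane [8, 11]. We include a proof.

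**Lemma 3.2 (Independent variation).** *Every $(v,y)\in E\times(\mathcal H/E)$ near $(v_0,\pi z_0)$ lies in $(P_s\cap E)\times\pi P_s$ for some small $s$. If $v=v_0$, then $s$ can be taken supported in $J$.*

*Proof.* The pairs $((s_k)_{k\notin J},v)$ with $v\in P_s\cap E$ form a manifold of dimension
$$
K-|J|+\delta-1=2D-|J|-1 .
$$
Near $(0,v_0)$, its projection to $E$ is an immersion, because $s_k=m_k(v)/\ell_k(v)$. Hence $\dim_{\mathbb R}(\mathcal H/E)\le|J|+1$.

The $|J|$ independent equations $m_k=s_k\ell_k$, $k\in J$, therefore cut out at most a line in $\mathcal H/E$. They hold on the line $\pi P_s$, so they define it. Given $(v,y)$, take $s_k=m_k(y)/\ell_k(y)$ for $k\in J$, and $s_k=m_k(v)/\ell_k(v)$ otherwise. ∎

In case (b), a hyperplane $L\subset P_s$ satisfies
$$
\omega|_L=0\quad\Longleftrightarrow\quad Z_s\subset L . \tag{3.2}
$$
Indeed, if $Z_s\subset L$, then $L/Z_s$ is a line. Otherwise $P_s=L+Z_s$, so $\omega|_L\neq0$. Below, $e_j$ denotes the $j$th coordinate vector of $\mathbb R^K$.

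**Lemma 3.3 (Stationary radical).** *In case (b), if $Z_0\subset\ker\ell_j$, then $Z_{te_j}=Z_0$ for all small $t$.*

*Proof.* Identify $\mathcal H/E$ with a complex complement of $E$. Expand $f(v+y)$ in powers of $y$. Let $f_*(v,y)$ be the lowest nonzero homogeneous term, of degree $\mu\ge0$ in $y$. For $v\in E$ and $u\in\mathcal H$,
$$
f(v+\varepsilon u)=\varepsilon^\mu f_*(v,\pi u)+O(\varepsilon^{\mu+1}). \tag{3.3}
$$
The multiplicity of $\ell_j$ in $f|_{P_s}$ is therefore at least $\mu$. Equality holds unless $f_*$ vanishes on $(P_s\cap E)\times\pi P_s$. By Lemma 3.2 these sets cover an open set, so equality holds for some small $s$. The multiplicity is the constant $\sum_{k\in J}\nu_k$, so equality holds for all small $s$.

Now take $s$ supported in $J$, so that $P_s\cap E$ is the fixed space $L=P_0\cap E$. Two applications of (3.2) show that $\omega|_L=0$ and that $Z_s$ is a hyperplane of $L$. For $0\ne y\in\pi P_s$, comparing (3.1) with (3.3) gives
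$$
f_*(v,y)=c(s,y)\,q_s(v)\prod_{k\notin J}\ell_k(v)^{\nu_k},
\qquad v\in L,\quad c(s,y)\ne0 . \tag{3.4}
$$
On $L$, each factor of $q_s$ vanishes on the hyperplane $Z_s$, so it is a complex multiple of a real form. Thus $f_*(\cdot,y)|_L$ is a complex multiple of a real polynomial. By Lemma 3.2, this holds for every $y$ near $\pi z_0$.

Choose $v_1\in L$ with $f_*(v_1,\pi z_0)\ne0$. For each $v\in L$, the function
$$
y\longmapsto f_*(v,y)/f_*(v_1,y)
$$
is holomorphic and real-valued near $\pi z_0$, hence constant. The zero set of (3.4) is therefore a fixed finite union of hyperplanes of $L$. The hyperplane $Z_s$ is one of them and depends continuously on $s$, so it is constant. ∎

**Theorem 3.4 (Probe count for polynomial tasks).** *Let $f$ be a homogeneous polynomial of degree $g\ge2$ on $\mathbb C^D$ whose Hessian determinant is not identically zero. If $K$ probes identify $|f|$ on a nonempty open set of pure states, then*
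$$
K\ge2D-g-1 .
$$
*It suffices that (2.1) hold for $h=|f|^2$ on a nonempty open set.*

*Proof.* Write $P=P_0$, and let $C\subset P$ be the common kernel of the linear factors of $f|_P$. Its codimension in $P$ is at most $g$ in case (a), and at most $2+(g-1)$ in case (b). It suffices to show that $C=0$.

Choose $w_j\in\mathcal H$ with $m_j(w_j)=1$ and $m_k(w_j)=0$ for $k\ne j$. Subtracting a real multiple of $z_0$, arrange that $\ell_j(w_j)=0$. Then $z\mapsto z+t\ell_j(z)w_j$ maps $P$ isomorphically onto $P_{te_j}$ and fixes $L=P\cap\ker\ell_j$ pointwise. On $P$, put
$$
f_t(z)=f\bigl(z+t\ell_j(z)w_j\bigr),
\qquad\text{so that}\qquad
\partial_tf_t|_{t=0}=\ell_j\,\partial_{w_j}f . \tag{3.5}
$$
We claim that $(\partial_{w_j}f)|_P$ is invariant under translation by $C$.

*First suppose that $\ell_j$ does not divide $f|_P$.* Write $f_t=\prod_{r=1}^g\lambda_r(t)$ with smooth linear factors. On $L$, the polynomial $f_t$ is nonzero and independent of $t$. By unique factorization and continuity, each $\lambda_r(t)|_L$ is a multiple of $\lambda_r(0)|_L$, and the multipliers have product one. After rescaling,
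$$
\lambda_r(t)=\lambda_r(0)+\gamma_r(t)\ell_j
$$
with $\gamma_r$ smooth. Now (3.5) gives
$$
(\partial_{w_j}f)|_P=\sum_r\gamma_r'(0)\prod_{r'\ne r}\lambda_{r'}(0),
$$
which is invariant under $C$.

*Next suppose that $\ell_j$ divides $f|_P$.* Then $C\subset L\subset P_{te_j}$. We show that all linear factors of $f|_{P_{te_j}}$ vanish on $C$. The factors $\ell_k$ do, because the exponents in (3.1) are constant. In case (b) we must also show $C\subset Z_{te_j}$.

If $Z_0\subset L$, this follows from Lemma 3.3. Otherwise, (3.2) gives $\omega|_L\ne0$ and then $P_{te_j}=L+Z_{te_j}$. A vector of $C\subset Z_0\cap L$ is $\omega$-orthogonal to both summands, so it lies in $Z_{te_j}$.

Thus $f_t$ is invariant under $C$ for all small $t$. So is $\ell_j$, and (3.5) proves the claim.

For $v\in C$ we now have $\partial_v\partial_{w_j}f(z_0)=0$ for every $j$. We also have $\partial_v\partial_uf(z_0)=0$ for $u\in P$, since $f|_P$ is invariant under $C$. The space $P$ and the vectors $w_j$ span $\mathcal H$. Hence the Hessian at $z_0$ annihilates $v$, and $v=0$. ∎

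## 4. Exact Counts for Entanglement

We now apply Theorem 3.4 to the determinant and construct a matching design. Identify a state on $\mathbb C^n\otimes\mathbb C^n$ with an $n\times n$ matrix $X$ of unit Frobenius norm. Its Schmidt spectrum $\tau(X)=(p_1,\dots,p_n)$ lists the eigenvalues of $XX^*$ in decreasing order. Its G-concurrence [12] is $n|\det X|^{2/n}$. The product probe $uv^*$ has fidelity $|u^*Xv|^2$.

### 4.1. Schmidt-spectrum tasks

The first result reduces several scalar tasks to the determinant.

**Proposition 4.1 (Reduction to the determinant).** *Suppose the probes identify one of the following tasks on a nonempty open set:*

- *the Schmidt spectrum, or any single coefficient $p_k$;*
- *the G-concurrence;*
- *the von Neumann entanglement entropy;*
- *a Rényi entanglement entropy of non-integer order $\kappa>0$.*

*Then (2.1) holds for $|\det X|^2$ on a nonempty open set.*

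*Proof.* The spectrum and the G-concurrence are covered by Proposition 2.2. For the other tasks, let $X$ be unnormalized and restrict to an open set where the eigenvalues of $XX^*$ satisfy $p_1>\dots>p_n>0$. Then (2.1) holds for
$$
h=p_k,\qquad h=\sum_lp_l\log p_l,\qquad\text{or}\qquad h=\sum_lp_l^\kappa .
$$
Let $\Theta$ be the wedge product of a maximal generically independent subfamily of $dF_0,\dots,dF_K$. Where $\Theta\ne0$, condition (2.1) reads $dh\wedge\Theta=0$.

Replace $X^*$ by an independent matrix $Y$. Then $\Theta$ is a polynomial form and the $p_l$ are the eigenvalues of $XY$. The identity persists under analytic continuation while these eigenvalues stay distinct and nonzero. Any loop $M(t)$ of such matrices based at $XY$ is realized by fixing $Y$ and setting $X(t)=M(t)Y^{-1}$.

For the entropies, multiply one eigenvalue $p_l$ by $e^{it}$, $0\le t\le2\pi$, keeping the other eigenvalues and all eigenvectors fixed. This loop changes $dh$ by
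$$
2\pi i\,dp_l\qquad\text{or}\qquad(e^{2\pi i\kappa}-1)\kappa p_l^{\kappa-1}dp_l .
$$
Subtracting the two identities gives $dp_l\wedge\Theta=0$.

For $h=p_k$, exchange $p_k$ and $p_l$ along arcs in opposite half-planes, and then rotate their eigenlines into each other. This loop carries $dp_k\wedge\Theta=0$ to $dp_l\wedge\Theta=0$.

In each case every $p_l$ satisfies (2.1), and so does their product. ∎

The upper bounds use a local version of a standard interference construction; compare [5].

**Lemma 4.2 (Recovering a vector up to phase).** *Let $b_1,\dots,b_r$ be orthonormal, and let $c$ in their span be close, up to phase, to a given nonzero multiple of $b_1$. The $2r-1$ numbers*
$$
|\langle b,c\rangle|^2,\qquad
b\in\Bigl\{b_1,\ \tfrac{b_1+b_k}{\sqrt2},\ \tfrac{b_1+ib_k}{\sqrt2}:\ 2\le k\le r\Bigr\},
$$
*determine $c$ up to phase. The representative with $\langle b_1,c\rangle>0$ depends smoothly on them. The number $|\langle b_1,c\rangle|^2$ may be replaced by $\|c\|^2$.*

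*Proof.* Write $c=\sum_kc_kb_k$ with $c_1>0$. At $c=c_1b_1$, the differentials of the data are
$$
2c_1\,dc_1,\qquad c_1(dc_1+\operatorname{Re}dc_k),\qquad c_1(dc_1+\operatorname{Im}dc_k).
$$
They are independent, and the first equals $d\|c\|^2$. Apply the inverse function theorem. ∎

With $r=D$ and $\|c\|=1$, the lemma identifies the whole state locally from $2D-2$ probes. Fewer cannot suffice, because $\mathbb P(\mathcal H)$ has real dimension $2D-2$.

**Theorem 4.3 (Exact fixed-probe count).** *Let $n\ge2$, and let $A$ be any task in Proposition 4.1. Identifying $A$ on a nonempty open set of pure states requires at least*
$$
2n^2-n-1
$$
*probes. Conversely, for every centre $X_0$, this many product probes identify $A$ on a neighbourhood of $X_0$. They give an estimator of the spectrum with mean squared error $O(1/B)$, uniformly on that neighbourhood.*

*Proof.* The gradient of the determinant is the transposed adjugate. The derivative of the adjugate at the identity is $V\mapsto(\operatorname{Tr}V)I-V$, which is invertible for $n\ge2$. Proposition 4.1 and Theorem 3.4, with $D=n^2$ and $g=n$, give the lower bound.

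For the design, choose an orthonormal basis $v_1,\dots,v_n$ with every $X_0v_k\ne0$. For $k<n$, Lemma 4.2 recovers $Xv_k$ up to phase from $2n-1$ probes $bv_k^*$. Normalization then supplies $\|Xv_n\|^2$, so the last vector needs $2n-2$ probes. The total is $2n^2-n-1$, and the unknown phases cancel in
$$
XX^*=\sum_k(Xv_k)(Xv_k)^* .
$$
Thus $XX^*$ is a smooth function of the fidelities, and its ordered spectrum is a Lipschitz function of them.

Divide the shots equally among the probes. Clip the observed frequencies to a small closed box around the fidelities of $X_0$, and apply this function. For $X$ near $X_0$, clipping cannot increase the error of the frequencies, which have variance $O(1/B)$. ∎

The same method settles a multipartite task.

**Corollary 4.4 (Even-qubit tangle).** *For even $N\ge2$, the minimum number of fixed probes identifying the $N$-tangle $|\psi^T\sigma_y^{\otimes N}\psi|^2$ of [13] near any $N$-qubit state is $2^{N+1}-3$. This is one fewer than for full local tomography.*

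*Proof.* The quadratic form is nondegenerate, so Theorem 3.4 applies with $g=2$. For the upper bound, write $\psi=u_1\otimes x+u_2\otimes x'$ in an orthonormal basis of the first qubit for which $x,x'$ are nonzero at the centre. The form is bilinear in $(x,x')$, so it suffices to know each up to phase. Lemma 4.2 achieves this with $(2^N-1)+(2^N-2)$ probes. ∎

### 4.2. Cost of fidelity access and of small libraries

The leading factor two in Theorem 4.3 comes from restricting the measurements to rank-one projectors.

**Proposition 4.5 (Arbitrary observables).** *The minimum number of fixed Hermitian observables whose expectation values identify the Schmidt spectrum on a nonempty open set is $n^2-1$.*

*Proof.* A basis of traceless observables on one subsystem suffices.

Conversely, let $F_j=\langle X,O_jX\rangle$, with $O_0=I$. By Proposition 2.2, on some open set $\log|\det X|$ is a smooth function of an independent subfamily of $F_0,\dots,F_K$. Taking gradients gives $(X^{-1})^*=M(X)$, where $M$ is a real combination of the $O_j$ with coefficients depending only on the $F_j$.

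Differentiate along $V\in T:=\bigcap_j\ker dF_j$ to obtain
$$
-(X^{-1}VX^{-1})^*=M(V).
$$
The left side is conjugate-linear in $V$ and the right side is linear. If $V$ and $iV$ both lie in $T$, both sides vanish, so $V=0$. Hence $2n^2-K-1\le\dim_{\mathbb R}T\le n^2$. ∎

Every library below the threshold of Theorem 4.3 leaves a positive error. For small libraries this error can be bounded uniformly over the probes.

**Proposition 4.6 (Error floor).** *Let $X_0$ be invertible. There are $c,R_0>0$, depending only on $X_0$, with the following property. For any $K<n^2/2-2$ fixed probes, any $R\le R_0$, and any budget, every spectrum estimator has mean squared error at least $cR^4$ at some state at Fubini–Study distance $R$ from $X_0$.*

*Proof.* Consider the matrices $V$ that are orthogonal to $X_0$ and to all probes and satisfy $\operatorname{Tr}(X_0^{-1}V)=0$. They form a space of real dimension greater than $n^2$.

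The real quadratic form $\operatorname{Re}\operatorname{Tr}[(X_0^{-1}V)^2]$ has signature $(n^2,n^2)$, so its positive eigenspace meets this space nontrivially. Choose a unit $V$ in the intersection. The form is at least $c_0$ at $V$, where $c_0>0$ depends only on $X_0$.

The states $X_\zeta=\cos R\,X_0+\zeta\sin R\,V$, for $\zeta\in\{1,i\}$, have equal fidelities. Expanding the logarithm gives
$$
\log|\det X_i|-\log|\det X_1|\ge c_0R^2-O(R^3).
$$
Since $\log|\det X|=\tfrac12\sum_k\log p_k$ is Lipschitz in the spectrum near $X_0$, the two spectra differ by at least a constant times $R^2$. Apply the observation after Definition 2.1. ∎

At a centre with distinct positive Schmidt coefficients, the task has rank $n-1$. The differentials of the corresponding $n-1$ spectral probes of [1] span those of the spectrum. A linear estimator based on them has mean squared error $O(R^4+1/B)$ by Taylor's theorem. Thus no library of fewer than $n^2/2-2$ probes improves on their order in $R$.

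## 5. Acquisition with Feedback

The fixed design saves settings by leaving the phase of each column unmeasured. Feedback can bring the matrix to bidiagonal form, where the phases of all $2n-1$ entries are irrelevant. We count every probe used during a run.

**Theorem 5.1 (Fewer settings with feedback).** *Let $n\ge2$, and let $X_0$ have distinct positive Schmidt coefficients. Uniformly on a neighbourhood of $X_0$, mean squared error $O(1/B)$ is attainable:*

*(i) for the Schmidt spectrum, with $2n^2-2n$ product probes in $2n-2$ batches;*

*(ii) for the G-concurrence, with $n^2$ product probes in $n$ batches.*

*Both counts are strictly below the fixed-probe minimum $2n^2-n-1$.*

*Proof.* We first assume exact fidelities. Choose a unit vector $v_1$ with a nonzero component along every right singular vector of $X_0$. The Golub–Kahan recursion is
$$
\alpha_ku_k=\Bigl(I-\sum_{l<k}u_lu_l^*\Bigr)Xv_k,\qquad
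\beta_kv_{k+1}=\Bigl(I-\sum_{l\le k}v_lv_l^*\Bigr)X^*u_k, \tag{5.1}
$$
with unit vectors $u_k,v_k$ and $\alpha_k,\beta_k\ge0$. The vectors $v_1,\dots,v_k$ span a Krylov space of $X^*X$, and $u_1,\dots,u_k$ span its image under $X$. At $X_0$, the starting vector is cyclic and the matrix is invertible. Hence $\alpha_1,\dots,\alpha_n$ and $\beta_1,\dots,\beta_{n-1}$ are positive near $X_0$.

Once the earlier vectors are known, the two right sides of (5.1) lie in known subspaces of dimensions $n-k+1$ and $n-k$. Obtain bases of these subspaces by orthonormalizing the remaining Golub–Kahan vectors of $X_0$ against the vectors already learned. Lemma 4.2 then recovers each right side up to phase, using probes $bv_k^*$ or $u_kb^*$. Continue the recursion with the recovered representatives.

Performing both steps for $k=1,\dots,n-1$ uses
$$
\sum_{r=2}^n(2r-1)+\sum_{r=1}^{n-1}(2r-1)=2n^2-2n
$$
probes. By (5.1), the matrix $(u_l^*Xv_k)$ is upper bidiagonal, with entries of moduli $\alpha_k$ and $\beta_k$. Normalization gives
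$$
\alpha_n^2=1-\sum_{k<n}(\alpha_k^2+\beta_k^2).
$$
Diagonal unitaries on the two sides remove all phases from a bidiagonal matrix. These moduli therefore determine the singular values of $X$.

For (ii), fix an orthonormal basis $v_1,\dots,v_n$ in advance and perform only the first step of (5.1), taking the reference vectors from the same recursion at $X_0$. This is QR factorization, so $|\det X|=\prod_k\alpha_k$. It uses $\sum_{r=1}^n(2r-1)=n^2$ probes.

It remains to include shot noise. Let $x=(x_1,\dots,x_K)$ be the fidelities in the exact run on $X$. On a small closed box around their values at $X_0$, each probe is a smooth function of the data from earlier batches, and the output is Lipschitz. Extend these functions by coordinatewise clipping to the box.

Assign $N=\lfloor B/K\rfloor$ shots to each probe, and run the procedure on the observed frequencies $\widehat x_j$. Given the past, $\widehat x_j$ has variance at most $1/(4N)$. Its mean differs from $x_j$ by at most a constant $\Lambda$ times the Euclidean error in the earlier frequencies. Thus
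$$
\mathbb E(\widehat x_j-x_j)^2\le\frac1{4N}+\Lambda^2\sum_{l<j}\mathbb E(\widehat x_l-x_l)^2 .
$$
Induction gives $\mathbb E\|\widehat x-x\|^2=O(1/B)$, and the output error has the same order. ∎

Table 1 collects the counts.

**Table 1.** Settings near a centre with distinct positive Schmidt coefficients, when all nearby pure states are allowed. The case $n=8$ is a balanced cut of six qubits.

| Output | Access | Settings | $n=8$ |
|---|---|---|---|
| Spectrum, to first order | Fixed probes | $n-1$ | 7 |
| Spectrum | Fixed arbitrary observables | exactly $n^2-1$ | 63 |
| G-concurrence | Probes with feedback | at most $n^2$ | ≤ 64 |
| Spectrum | Probes with feedback | at most $2n^2-2n$ | ≤ 112 |
| Spectrum, entropy, or G-concurrence | Fixed probes | exactly $2n^2-n-1$ | 119 |
| Full state | Fixed probes | exactly $2n^2-2$ | 126 |

**Remark 5.2 (Scope of the counts).** The lower bounds assume that the model contains an open set of pure states. They do not give counts for the low-dimensional Hamiltonian families of [1], and they do not conflict with the finite-budget results reported there. The constants in $O(1/B)$ depend on $n$ and on the centre.

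For an unbalanced $m\times n$ cut with $m<n$, the column design uses $2mn-n-1$ probes, but we have not proved a matching lower bound. Rényi entropies of integer order at least two, including the purity, are not covered for $n\ge3$. We do not claim that the feedback counts are minimal.
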